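\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\cC}{\mathcal C}
\newcommand{\I}{\mathbb I}
\newcommand{\di}{\,\mathrm d}
\DeclareMathOperator{\GOI}{GOI}
\DeclareMathOperator{\ind}{index}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Critical Points of Random Neural Networks: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Lillo showed that the mean number of critical points of an infinitely wide
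random neural network on the sphere, with prescribed index and possibly above a
threshold, has a finite limit, polynomial growth or exponential growth in the
depth, according as the slope of the covariance kernel at $1$ is below, equal to
or above one. We give a short, self-contained proof, with the leading constants.
Expanding the field in Gaussian polynomials gives its smoothness and the law of
its Hessian. In coordinates obtained by regression on the gradient, the
Kac--Rice formula becomes a change of variables. All the asymptotics then follow
from the continuity of a function of one real variable.

\smallskip
\noindent\textbf{Keywords}: random neural networks, critical points, Gaussian
fields on the sphere, area formula.

\noindent\textbf{MSC codes}: 60G60, 60G15, 62M45.
\end{abstract}

\section{Introduction}

A fully connected neural network with suitably scaled random weights converges to
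a Gaussian field as its layers become wide \cite{Neal,Hanin}. For inputs on the
sphere $\Sd$ the limit $T_L$ at depth $L$ is isotropic, and its covariance is the
$L$-th iterate of a kernel $\kappa$ determined by the activation. The effect of
depth can therefore be studied through the geometry of a random field. Di Lillo,
Marinucci, Salvi and Vigogna \cite{Spectral} found that the angular power spectrum
has three regimes, which they called low-disorder, sparse and high-disorder. Later
work treats level sets \cite{Fractal} and fluctuations of nonlinear functionals
\cite{Phase}.

Di Lillo \cite{DL} established the corresponding trichotomy for the number
$\cC_i(T_L)$ of critical points of index $i$ (Table~\ref{tab}), and for the number
of those above a threshold, when the Covariance Regularity Index (CRI) exceeds $2$.
That proof, the only one we know, has three stages. Smoothness of the field and the
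covariances of its derivatives are obtained by differentiating the kernel four
times in stereographic coordinates, with the help of computer algebra. Next, a
formula of Cheng and Schwartzman \cite{CS}, which rests on the Kac--Rice theorem of
\cite{AT}, expresses the mean count as an integral against an eigenvalue density.
Finally, limits are taken in such integrals, with a separate domination argument
for each of the two theorems.

\begin{table}[ht]
\centering
\caption{The three regimes of \cite{DL}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Regime & Condition & Order of $\E[\cC_i(T_L)]$\\
\midrule
Low-disorder & $\kappa'(1)<1$ & $1$\\
Sparse & $\kappa'(1)=1$ & $L^{d/2}$\\
High-disorder & $\kappa'(1)>1$ & $\kappa'(1)^{Ld/2}$\\
\bottomrule
\end{tabular}
\end{table}

We prove both theorems and simplify each stage. First, we write the field as a sum
of independent homogeneous Gaussian polynomials. Its derivatives at the north pole
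can be read from the coefficients, and Bernstein's inequality shows that the sum
converges in $C^2$. Second, we choose local coordinates in which the field is a
random linear function plus an independent remainder. Critical points are then the
preimages of a Gaussian vector under an independent map, and the area formula
counts them exactly. There is no approximate counting measure, no passage from
almost every level to the level zero, and no need to exclude degenerate critical
points. Third, we realize the normalized Hessians of all depths as $M-k_LZI$, with
the same Gaussian pair $(M,Z)$. Only the number $k_L$ varies, so eigenvalue
densities are unnecessary. Besides basic calculus and probability, we use only the
two textbook facts in Section~\ref{tools}.

Several ingredients are borrowed. The description of $\kappa$ as a generating
function is found in \cite{DFS,LT}. The polynomial series is the mixed spherical
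spin glass, for which Auffinger and Ben Arous \cite{AB} computed the law of the
Hessian and the mean number of critical points, assuming exponential decay of the
coefficients; the random matrix method is due to Fyodorov \cite{Fyo}. Thus the
formula in Proposition~\ref{exact} is that of \cite{AB,CS}, with a different proof.
That the law of $M$ does not depend on $L$ was observed in \cite{DL}. Bounding
random polynomials by Bernstein's inequality is the method of Salem and Zygmund
\cite{SZ,Kahane}; general smoothness criteria are given in \cite{LS,DPDH}. The use
of the area formula for Kac--Rice identities goes back to Brillinger \cite{Bri},
and a very general identity is proved in \cite{AAL}. Varying a linear term is the
classical way to produce Morse functions \cite{GP}.

Section~\ref{back} sets up the model and Section~\ref{main} states the results.
The theorems are proved in Section~\ref{proofs}, and the convergence of the series
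in Appendix~\ref{app}.

\section{Background and notation}\label{back}

\subsection{Spherical random fields}

Let $d\ge1$ and let $o=(0,\dots,0,1)$ be the north pole of $\Sd\subset\R^{d+1}$.
We write $\nabla,\nabla^2$ for the Riemannian gradient and Hessian, $D,D^2$ for
their Euclidean counterparts, and $|\cdot|$ for the Euclidean norm of a vector or
of the entries of a matrix. The norm on $C^2(\Sd)$ is given by
\[
 \|f\|^2:=\max_{\Sd}Q_f,\qquad Q_f:=f^2+|\nabla f|^2+|\nabla^2f|^2 .
\]
A \emph{field with kernel $K$} is a centered Gaussian field on $\Sd$ with
$\E[T(x)T(x')]=K(\langle x,x'\rangle)$. We always take a continuous version. Since
point evaluations generate the Borel sets of $C^2(\Sd)$, the law of such a field
with $C^2$ paths is determined by $K$ and is rotation invariant.

\subsection{Random neural networks}

Let $Z,Z'$ be independent standard Gaussian variables. Fix an activation $\sigma$
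with $0<\E[\sigma(Z)^2]<\infty$ and a bias variance $\Lambda_b\in[0,1)$, and put
$\Lambda_W=(1-\Lambda_b)/\E[\sigma(Z)^2]$. As in \cite{DL}, one output of the
infinitely wide network of depth $L$ is the field $T_L$ with kernel
\[
 \kappa_L:=\underbrace{\kappa\circ\dots\circ\kappa}_{L},\qquad
 \kappa(t):=\Lambda_b+\Lambda_W\,\E\big[\sigma(Z)\,\sigma(tZ+\sqrt{1-t^2}\,Z')\big].
\]
If $\sigma_q$ are the coefficients of $\sigma$ in the orthonormal Hermite basis,
then $\kappa(t)=\Lambda_b+\Lambda_W\sum_{q\ge0}\sigma_q^2t^q$. So $\kappa$ is a
power series with nonnegative coefficients of sum $1$.

\subsection{Gaussian matrices and polynomials}

A GOE matrix $W$ is a symmetric $d\times d$ matrix whose entries on and above the
diagonal are independent centered Gaussians, of variance $1$ and $1/2$
respectively. For $c\ge0$, the Gaussian orthogonally invariant law $\GOI(c)$ is the
law of $W+YI$, where $Y\sim\mathcal N(0,c)$ is independent of $W$. This agrees with
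the definition in \cite{CS,DL}.

Take independent standard Gaussians $\xi_\nu$, indexed by the multi-indices
$\nu\in\mathbb N_0^{d+1}$, and set
\[
 h_q(x):=\sum_{\nu_1+\dots+\nu_{d+1}=q}\sqrt{q!/\nu!}\;\xi_\nu\,x^\nu,\qquad q\ge0 .
\]
These fields are independent, and $h_q$ has kernel $t^q$ by the multinomial
theorem. Near $o$ write $x=(v,\sqrt{1-|v|^2})$; the coordinates $v\in\R^d$ differ
from normal coordinates by $O(|v|^3)$. Collecting the monomials of degree $0$, $1$
and $2$ in $x_1,\dots,x_d$ gives
\[
 h_q(x)=Z_q\big(1-\tfrac q2|v|^2\big)+\sqrt q\,\langle G_q,v\rangle
 +\sqrt{q(q-1)/2}\;\langle W_qv,v\rangle+O(|v|^3).
\]
Here $Z_q\sim\mathcal N(0,1)$, $G_q\sim\mathcal N(0,I)$ and the GOE matrices $W_q$
are built from disjoint sets of coefficients, so they are all independent. (Terms
with a zero prefactor are absent.) Hence
\begin{equation}\label{pure}
 h_q(o)=Z_q,\qquad \nabla h_q(o)=\sqrt q\,G_q,\qquad
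 \nabla^2h_q(o)=\sqrt{2q(q-1)}\,W_q-qZ_qI .
\end{equation}

\subsection{Two classical facts}\label{tools}

\emph{Bernstein's inequality} \cite[Chapter X]{Zyg}. A trigonometric polynomial
$\tau$ of degree at most $n$ satisfies $\max|\tau'|\le n\max|\tau|$.

\smallskip\noindent
\emph{The area formula} \cite[Section 3.3]{EG}. If $U\subset\R^d$ is open,
$\Theta:U\to\R^d$ is $C^1$ and $w:U\to[0,\infty)$ is Borel, then
\begin{equation}\label{area}
 \int_{\R^d}\ \sum_{y\in U:\,\Theta(y)=g}w(y)\di g=\int_Uw(y)\,|\det D\Theta(y)|\di y .
\end{equation}

\section{Main results}\label{main}

We begin by isolating what is needed from the kernel. Derivatives at $1$ are
limits from the left.

\begin{definition}
A series $K(t)=\sum_{q\ge0}p_qt^q$ with $p_q\ge0$ and $\sum_qp_q=1$ is
\emph{admissible} if $0<K''(1)<\infty$ and, for some $\alpha\in(0,1]$,
\begin{equation}\label{holder}
 K''(1)-K''(1-\varepsilon)=O(\varepsilon^\alpha)\qquad\text{as }\varepsilon\downarrow0 .
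\end{equation}
\end{definition}

By monotone convergence, $K'(1)=\sum qp_q$ and $K''(1)=\sum q(q-1)p_q$. In
particular $0<K'(1)<\infty$ for admissible $K$.

\begin{remark}\label{cri}
The hypothesis of \cite{DL} is that $T_1$ has CRI equal to some $\beta>2$. This
includes an expansion
$\kappa(1-\varepsilon)=p(\varepsilon)+c_1\varepsilon^\beta+o(\varepsilon^\beta)$,
with $p$ a polynomial, which may be differentiated $\lfloor\beta\rfloor$ times.
Thus $\kappa''(1-\varepsilon)=p''(\varepsilon)+O(\varepsilon^{\beta-2})$, which gives
\eqref{holder} with $\alpha=\min(1,\beta-2)$. The condition $\kappa''(1)>0$ only
excludes affine activations, and is implicit in \cite{DL}, whose statements divide
by $\kappa''(1)$. So $\kappa$ is admissible under the assumptions of \cite{DL}.
\end{remark}

The following proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{smooth}
If $K$ is admissible, the series $T=\sum_q\sqrt{p_q}\,h_q$, summed in dyadic blocks,
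converges in $C^2(\Sd)$ almost surely. Its sum is a field with kernel $K$, and
$\E\|T\|^r<\infty$ for all $r\ge1$.
\end{proposition}

The index of a symmetric matrix is the number of its negative eigenvalues. For
$0\le i\le d$ and $u\in[-\infty,\infty)$ let
\[
 \cC_i(T,u):=\#\{x\in\Sd:\ \nabla T(x)=0,\ \ind\nabla^2T(x)=i,\ T(x)\ge u\},
\]
and let $\cC_i(T):=\cC_i(T,-\infty)$. We abbreviate
\[
 m:=\kappa'(1),\qquad \eta:=\kappa'(1)/\kappa''(1).
\]
By Remark~\ref{cri}, the next two statements contain the two theorems of \cite{DL}.

\begin{theorem}\label{th1}
Let $\kappa$ be admissible. As $L\to\infty$,
\[
 \E[\cC_i(T_L)]=
 \begin{cases}
  B_i+o(1) & \text{if } m<1,\\[2pt]
  L^{d/2}\big(A_i\,\eta^{-d/2}+o(1)\big) & \text{if } m=1,\\[2pt]
  m^{Ld/2}\big(A_i\,(\eta(m-1))^{-d/2}+o(1)\big) & \text{if } m>1.
 \end{cases}
\]
The constant $A_i>0$ depends only on $i,d$, and $B_i>0$ only on
$i,d,\kappa'(1),\kappa''(1)$; see \eqref{A} and \eqref{B}.
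\end{theorem}

\begin{theorem}\label{th2}
Let $\kappa$ be admissible, let $u\in\R$, and let $\Phi$ be the standard normal
distribution function. As $L\to\infty$,
\[
 \E[\cC_i(T_L,u)]=
 \begin{cases}
  B_i\,(1-\Phi(u))+o(1) & \text{if } m<1,\\[2pt]
  L^{d/2}\big(A_i\,\eta^{-d/2}(1-\Phi(u))+o(1)\big) & \text{if } m=1,\\[2pt]
  m^{Ld/2}\big(D_i(u)+o(1)\big) & \text{if } m>1.
 \end{cases}
\]
The constant $D_i(u)>0$ depends only on $i,d,u,\kappa'(1),\kappa''(1)$; see
\eqref{D}.
\end{theorem}

\section{Proofs}\label{proofs}

Both theorems are limits of the identity \eqref{master}. It comes from
Proposition~\ref{exact}, which we prove in Section~\ref{lemmas}.

\subsection{Notations}

For a symmetric $d\times d$ matrix $H$ let
\[
 F_i(H):=|\det H|\,\I\{\ind H=i\}.
\]
This function is continuous, because the index is locally constant where the
determinant does not vanish. It is positively homogeneous of degree $d$, and
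$F_i(H)\le|H|^d$. For $c,k\ge0$ and $u\in[-\infty,\infty)$ define
\[
 \Psi_i(c,k,u):=\frac{2\sqrt\pi}{\Gamma(\frac{d+1}2)}\,
 \E\big[F_i(M-kZI)\,\I\{Z\ge u\}\big],
\]
where $M\sim\GOI(c)$ and $Z\sim\mathcal N(0,1)$ are independent. The prefactor
equals $\omega_d\pi^{-d/2}$, where $\omega_d$ is the volume of $\Sd$.

By dominated convergence, $\Psi_i$ is continuous in $k$. It is positive, since
$(M,Z)$ has full support and the integrand is positive on a nonempty open set.
Moreover,
\begin{equation}\label{rules}
 \Psi_i(c,k,-\infty)=\Psi_i(c+k^2,0,-\infty),\qquad
 \Psi_i(c,0,u)=(1-\Phi(u))\,\Psi_i(c,0,-\infty).
\end{equation}
The first identity holds because $M-kZI\sim\GOI(c+k^2)$, and the second by
independence.

\subsection{The mean count at depth \texorpdfstring{$L$}{L}}

\begin{proposition}\label{exact}
Let $T$ have an admissible kernel $K$, and put
\begin{equation}\label{param}
 a:=K'(1),\qquad b:=K''(1),\qquad c:=\frac{a+b-a^2}{2b},\qquad k:=\frac a{\sqrt{2b}} .
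\end{equation}
Then $c\ge0$ and $\E[\cC_i(T,u)]=(b/a)^{d/2}\,\Psi_i(c,k,u)$ for all
$u\in[-\infty,\infty)$.
\end{proposition}

This applies to $T_L$, because $\kappa_L$ is admissible with the same $\alpha$ as
$\kappa$. Indeed, composition preserves power series with nonnegative coefficients
of sum $1$, and
\begin{equation}\label{chain}
 \kappa_{L+1}'=(\kappa'\circ\kappa_L)\,\kappa_L',\qquad
 \kappa_{L+1}''=(\kappa''\circ\kappa_L)\,(\kappa_L')^2+(\kappa'\circ\kappa_L)\,\kappa_L'' .
\end{equation}
If $\kappa_L$ is admissible, then $\kappa_L$, $\kappa_L'$ and $\kappa'$ are Lipschitz
on $[0,1]$. So each factor in \eqref{chain}, evaluated at $1-\varepsilon$, is within
$O(\varepsilon^\alpha)$ of its positive value at $1$. This completes the induction.

Denote the parameters \eqref{param} of $\kappa_L$ by $a_L,b_L,c_L,k_L$. At $t=1$,
\eqref{chain} gives $a_L=m^L$ and $b_{L+1}/a_{L+1}=m^L/\eta+b_L/a_L$. Therefore
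\[
 \frac{b_L}{a_L}=\frac{s_L}\eta,\qquad a_L=1+(m-1)s_L,\qquad\text{where }
 s_L:=1+m+\dots+m^{L-1}.
\]
Substituting in $2c_L=1+(1-a_L)a_L/b_L$ and $2k_L^2=a_L^2/b_L$, we find
\[
 c_L=c_*:=\frac{1+\eta(1-m)}2,\qquad k_L^2=\frac\eta2\Big(m-1+\frac1{s_L}\Big).
\]
Since $1/s_L\to\max(1-m,0)$, we have $k_L\to k_*:=\sqrt{\eta\max(m-1,0)/2}$.
Proposition~\ref{exact} and continuity in $k$ now give
\begin{equation}\label{master}
 \E[\cC_i(T_L,u)]=\Big(\frac{s_L}\eta\Big)^{d/2}\Psi_i(c_*,k_L,u)
 =\Big(\frac{s_L}\eta\Big)^{d/2}\big(\Psi_i(c_*,k_*,u)+o(1)\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}

Take $u=-\infty$ in \eqref{master}. If $m\ge1$, then $c_*+k_*^2=1/2$, so by
\eqref{rules} the constant $\Psi_i(c_*,k_*,-\infty)$ equals
\begin{equation}\label{A}
 A_i:=\Psi_i(\tfrac12,0,-\infty).
\end{equation}
The last two cases follow, since $s_L=L$ for $m=1$ and $s_L\sim m^L/(m-1)$ for
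$m>1$. If $m<1$, then $k_*=0$ and $s_L\to1/(1-m)$, so the mean count tends to
\begin{equation}\label{B}
 B_i:=(\eta(1-m))^{-d/2}\,\Psi_i(c_*,0,-\infty).
\end{equation}
This proves the theorem. \qed

\subsection{Technical lemmas}\label{lemmas}

In this subsection $T$ is the series of Proposition~\ref{smooth}, and $a,b,c,k$ are
as in \eqref{param}.

\begin{lemma}\label{jet}
We have $c\ge0$ and
\[
 T(o)=Z,\qquad \nabla T(o)=g,\qquad \nabla^2T(o)=\sqrt{2b}\,(M-kZI),
\]
where $Z\sim\mathcal N(0,1)$, $g\sim\mathcal N(0,aI)$ and $M\sim\GOI(c)$ are
independent.
\end{lemma}

\begin{proof}
Multiply \eqref{pure} by $\sqrt{p_q}$ and sum. This gives $Z=\sum\sqrt{p_q}\,Z_q$,
$g=\sum\sqrt{qp_q}\,G_q$ and
\[
 \nabla^2T(o)=\sqrt{2b}\,W-SI,\qquad S:=\sum_q q\sqrt{p_q}\,Z_q,
\]
where $W$ is a GOE matrix and $g$, $W$, $(Z,S)$ are independent. Since $\E[SZ]=a$
and $\E[S^2]=a+b$, the variable $S-aZ$ is independent of $Z$ and has variance
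$a+b-a^2=2bc$. Take $M:=W-(2b)^{-1/2}(S-aZ)I$.
\end{proof}

The second lemma is the Kac--Rice formula for $T$.

\begin{lemma}\label{count}
For every $u\in[-\infty,\infty)$,
\[
 \E[\cC_i(T,u)]=\omega_d\,(2\pi a)^{-d/2}\,\E\big[F_i(\nabla^2T(o))\,\I\{T(o)\ge u\}\big].
\]
\end{lemma}

\begin{proof}
For a Borel set $B\subset\Sd$, let $\mu(B)$ be the expected number of points of $B$
counted by $\cC_i(T,u)$.\footnote{The event that there are at least $n$ such points
is the projection of a Borel subset of $C^2(\Sd)\times(\Sd)^n$, so it is measurable
for the completed law of $T$.} Then $\mu$ is a rotation-invariant measure, and it
suffices to compute it near $o$.

\emph{Coordinates.} Regress $T$ on $g=\nabla T(o)$, that is, set
\[
 y(x):=a^{-1}\E[T(x)\,g]\in\R^d,\qquad f(x):=T(x)-\langle g,y(x)\rangle .
\]
The field $f$ and the vector $g$ are jointly Gaussian and uncorrelated, hence
independent. As $\E\|T\|^2<\infty$, the deterministic map $y$ is $C^2$ and may be
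differentiated under the expectation. By Lemma~\ref{jet}, its components satisfy
$y_j(o)=0$, $\nabla y_j(o)=e_j$ and $\nabla^2y_j(o)=0$.

By the inverse function theorem, $y$ is a $C^2$ chart around $o$. We use it to
identify a neighborhood of $o$ with an open ball $U\subset\R^d$ centered at $0$,
whose closure lies in the range of the chart. In these coordinates
\begin{equation}\label{linear}
 T(y)=f(y)+\langle g,y\rangle,\qquad f(0)=T(o),\quad Df(0)=0,\quad D^2f(0)=\nabla^2T(o).
\end{equation}

\emph{Counting.} Critical points and their indices do not depend on the choice of
a $C^2$ chart. By \eqref{linear}, a point $y\in U$ is critical exactly when
$-Df(y)=g$. In that case the Hessian of $T$ at $y$ is $D^2f(y)$, and its value is
$V(y):=f(y)-\langle Df(y),y\rangle$. Let $\varphi$ be the density of $g$ and let
$B\subset U$ be Borel. For fixed $f$, apply \eqref{area} with $\Theta=-Df$ and
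\[
 w(y)=\I\{y\in B,\ \ind D^2f(y)=i,\ V(y)\ge u\}\,\varphi(-Df(y)).
\]
By independence, the left side of \eqref{area} is the expected count in $B$ given
$f$. Averaging over $f$, we obtain
\[
 \mu(B)=\int_B\rho(y)\di y,\qquad
 \rho(y):=\E\big[F_i(D^2f(y))\,\I\{V(y)\ge u\}\,\varphi(-Df(y))\big].
\]

\emph{The density at the pole.} Uniformly on $U$, the random variable in this
expectation is at most a constant times $\|T\|^d$, which is integrable. It is
almost surely continuous at $y=0$, because $V(0)=T(o)\ne u$ almost surely. So
$\rho$ is bounded, and continuous at $0$. The invariant measure $\mu$ is therefore
locally finite, and hence a constant multiple of the volume. The chart has Jacobian
$1$ at $o$, so shrinking $B$ to $o$ shows that the constant is $\rho(0)$. Thus
$\mu(\Sd)=\omega_d\rho(0)$. This is the claim, by \eqref{linear} and
$\varphi(0)=(2\pi a)^{-d/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exact}]
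By the two lemmas and the homogeneity of $F_i$,
\[
 \E[\cC_i(T,u)]=\omega_d\Big(\frac{2b}{2\pi a}\Big)^{d/2}
 \E\big[F_i(M-kZI)\,\I\{Z\ge u\}\big]=\Big(\frac ba\Big)^{d/2}\Psi_i(c,k,u).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

If $m\le1$, then $k_*=0$. By \eqref{master} and the second identity in
\eqref{rules}, the threshold multiplies the leading term of Theorem~\ref{th1} by
$1-\Phi(u)$. If $m>1$, then \eqref{master} and $s_L\sim m^L/(m-1)$ give the claim
with
\begin{equation}\label{D}
 D_i(u):=(\eta(m-1))^{-d/2}\,\Psi_i\Big(c_*,\sqrt{\eta(m-1)/2},\,u\Big).
\end{equation}
This proves the theorem. \qed

\begin{remark}
The constant \eqref{A} is the one in \cite{DL}. The expressions displayed for $B_i$
and $D_i$ in the proofs of \cite{DL} differ from \eqref{B} and \eqref{D}, and appear
to contain misprints. For instance, $B_i$ is printed with $(1+\eta(1-m))^{-1}$ in
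place of $(\eta(1-m))^{-d/2}$, although the finite-depth formula in the same proof
leads to the latter. As a check, take $d=2$. Then $\sum_i(-1)^iF_i=\det$ and
$\E[\det M]=c_*-\frac12=\eta(1-m)/2$ for $M\sim\GOI(c_*)$. So \eqref{B} gives
$B_0-B_1+B_2=2$, the Euler characteristic of $\mathbb S^2$.
\end{remark}

\appendix
\section{Proof of Proposition~\ref{smooth}}\label{app}

For $N=4,8,16,\dots$ let $P_N:=\sum_{N\le q<2N}\sqrt{p_q}\,h_q$ and $Q:=Q_{P_N}$.
Fix $r\ge2$. Below, $C$ denotes constants depending only on $K$, $d$ and $r$.

\emph{Size at one point.} For $q\ge N\ge4$ we have $(1-1/N)^{q-2}\le e^{-1/2}$.
Hence \eqref{holder} gives
\[
 (1-e^{-1/2})\sum_{q\ge N}q(q-1)p_q\le K''(1)-K''(1-1/N)\le CN^{-\alpha}.
\]
By \eqref{pure}, $\E[Q(o)]\le C\sum_{q\ge N}q^2p_q\le CN^{-\alpha}$. Since $Q(o)$ is
a sum of $1+d+d^2$ squares of centered Gaussians, and $P_N$ is rotation invariant
in law, it follows that
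\[
 \E[Q(x)^{r/2}]\le CN^{-\alpha r/2}\qquad\text{for all }x\in\Sd .
\]

\emph{From one point to the maximum.} With $\Pi=I-xx^\top$ the projection on the
tangent space at $x$,
\[
 \nabla P_N=\Pi\,DP_N,\qquad \nabla^2P_N=\Pi\,(D^2P_N)\,\Pi-\langle x,DP_N\rangle\,\Pi .
\]
So $Q$ is the restriction of a polynomial of degree at most $4N+2\le5N$. On each
great circle it is a trigonometric polynomial of at most that degree. By
Bernstein's inequality, $Q\ge\frac12\max Q$ on the cap of radius $1/(10N)$ around a
maximum point. This cap has volume at least $N^{-d}/C$, and therefore
\begin{equation}\label{block}
 \E\|P_N\|^r\le CN^d\int_{\Sd}\E[Q(x)^{r/2}]\di x\le CN^{d-\alpha r/2}.
\end{equation}

\emph{Summation.} For $r>2d/\alpha$, the numbers $(\E\|P_N\|^r)^{1/r}$ are summable
over dyadic $N$. By Minkowski's inequality, $\sum_N\|P_N\|$ has finite moments of
all orders, as does the norm of the Gaussian polynomial
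$\sum_{q<4}\sqrt{p_q}\,h_q$. So the series converges in $C^2(\Sd)$, almost surely
and in every $L^r$. Its sum is centered and Gaussian, with covariance
$\sum_qp_q\langle x,x'\rangle^q=K(\langle x,x'\rangle)$. \qed

\begin{remark}
The H\"older continuity of $\nabla^2T_L$, also shown in \cite{DL}, was not needed
above, but it follows from the same estimate. By Bernstein's inequality,
$\nabla^2P_N$ has Lipschitz constant at most $CN\|P_N\|$, hence $\theta$-H\"older
seminorm at most $CN^\theta\|P_N\|$. By \eqref{block} with $r$ large, these
seminorms are almost surely summable when $0<\theta<\alpha/2$.
\end{remark}

\end{document}
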